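# A Short Roundoff-Error Analysis of Woźniakowski's Conjugate-Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In 1980 Woźniakowski bounded the limiting error of a class of conjugate-gradient algorithms for a hermitian positive definite system $Ax=b$. We give a short proof of his theorem, in the same rounding model and under the same smallness condition on $\zeta\kappa$, where $\zeta$ is the unit roundoff and $\kappa$ is the condition number of $A$. The proof writes the computed gradient step as an exact step with perturbed data, and applies one identity at iterations where the error has stopped decreasing. No higher-order terms are neglected. The resulting bound on the limiting error in the $A$-norm has $\kappa^{1/2}$ in place of $\kappa$.

## 1. INTRODUCTION

We consider the floating-point solution of $Ax=b$, with $A$ hermitian and positive definite, by the class $\Phi$ of conjugate-gradient (cg) algorithms introduced by Woźniakowski [8]. An iteration of such an algorithm recomputes the residual, takes a steepest-descent step, and ends with a second line search whose coefficient may have any relative error up to one.

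Let $\alpha=A^{-1}b$, let $\|\cdot\|$ be the spectral norm, and put $\|x\|_A=\|A^{1/2}x\|$ and $\kappa=\|A\|\,\|A^{-1}\|$. Let $\zeta$ be the unit roundoff, and let $C_1,C_2\ge0$ be the rounding constants of matrix-vector products and inner products (see Sec. 3). Assume that

$$\beta:=2\zeta\kappa\,(C_1+2C_2+8)<1. \tag{1.1}$$

The main result of [8], its Theorem 4.1, says that the iterates of every algorithm in $\Phi$ then satisfy

$$\limsup_k\|x_k-\alpha\|_A\le \zeta\kappa\,\frac{15C_1+6}{1-\beta}\,\|A^{1/2}\|\,\limsup_k\|x_k\|. \tag{1.2}$$

(The factor $\|A^{1/2}\|$ is missing from the printed formula (4.11) of [8]. It is required by scaling, and it appears in (1.3) and Corollary 4.1 there.)

The original proof compares the computed step length with the one belonging to the true residual, to first order in $\zeta$. This gives a nonlinear recurrence for the error, which is then studied by a case analysis and an induction. We need neither the comparison nor the recurrence. Under (1.1) we prove (1.2) with $\kappa(15C_1+6)$ replaced by the smaller number $\kappa^{1/2}(2C_1+6)$.

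The closest earlier work after [8] is Bollen's analysis of descent methods [3, 4]. He showed that, for small enough roundoff, the gradient method is well behaved: it reaches a residual of order $\zeta\|A\|\,\|x_k\|$. We did not have his texts at hand, and we claim no priority for the improved exponent where they apply. The idea of examining a step at which the energy no longer decreases appreciably is one we recall from his work. Bake, Carson and Ma [2] use it for the Hestenes–Stiefel algorithm, with bounds that depend on the iteration count. Sinha [7] proves geometric decay of the stored residual in steepest descent when $\zeta\kappa^2$ is small. These two papers treat recursively updated residuals, so they do not cover $\Phi$.

Two elementary tools are also borrowed. Our identity (2.2) is a quadratic form of the descent lemma for biased gradients (compare [1, Lemma 2]), and its unperturbed case is classical [5]. The Rayleigh-quotient inequality (2.3) can be found in [6]. Both are proved below, and no cited result is used in the proofs.

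Section 2 treats a gradient step in exact arithmetic. Section 3 shows that the computed step has the form considered there. Section 4 proves the theorem, and Sec. 5 comments on it.

## 2. GRADIENT STEPS WITH AN INEXACT RESIDUAL

The data may be real or complex, and $(x,y)=x^*y$. Write

$$F(x)=\|x-\alpha\|_A^2,\qquad R(x)=\frac{(x,Ax)}{(x,x)}.$$

Dividing $A$ and $b$ by $\|A\|$ preserves the iterates and the rounding model below. We therefore assume $\|A\|=1$ in this section, in Lemma 3.1, and in all proofs. Then

$$\|x\|_A\le\|x\|\le\kappa^{1/2}\|x\|_A,\qquad F(x)\le\kappa\|Ax-b\|^2,\qquad \kappa^{-1}\le R(x)\le1. \tag{2.1}$$

Take a point $v$ with residual $s=Av-b$. Perform a steepest-descent step from $v$, using a vector $d\ne0$ in place of $s$:

$$z=v-\tau d,\qquad \tau=1/R(d)\in[1,\kappa].$$

We have $F(z)=F(v)-2\tau\operatorname{Re}(d,s)+\tau^2(d,Ad)$ and $\tau(d,Ad)=\|d\|^2$. Hence

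$$F(z)=F(v)-\tau\bigl(\|s\|^2-\|d-s\|^2\bigr). \tag{2.2}$$

The next lemma says that if $z$ hardly improves on some point $q$ near $v$, then $z$ is already close to the solution.

**LEMMA 2.1.** *Suppose that $\|d-s\|\le(1-\gamma)\|s\|+\nu$, where $0<\gamma\le1$ and $\nu\ge0$. For any vector $q$ put*

$$\Delta=\sqrt{\max\{F(q)-F(z),\,0\}},\qquad \sigma=\frac{\nu+2\|v-q\|+\Delta}{\gamma}.$$

*Then $\|s\|\le\sigma$ and $\|z-\alpha\|_A\le\kappa^{1/2}\sigma$.*

*Proof.* Suppose that $\|s\|>\sigma$. Then

$$\|s\|-\|d-s\|\ge\gamma\|s\|-\nu>2\|v-q\|+\Delta,$$

so (2.2) and $\tau\ge1$ give

$$F(v)-F(z)>\|s\|\,\bigl(2\|v-q\|+\Delta\bigr).$$

By convexity, $F(q)\ge F(v)-2\|s\|\,\|v-q\|$. Thus $F(q)-F(z)>\|s\|\Delta\ge\Delta^2$, contrary to the definition of $\Delta$.

Hence $\|s\|\le\sigma$, and also $\|d-s\|\le(1-\gamma)\sigma+\nu\le\sigma$. By (2.1) and (2.2),

$$F(z)\le(\kappa-\tau)\|s\|^2+\tau\|d-s\|^2\le\kappa\sigma^2. \qquad\blacksquare$$

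We shall also use the inequality

$$|R(g)-R(r)|\le\|g-r\|/\|r\|\qquad(g,r\ne0). \tag{2.3}$$

To see it, let $\psi$ be the angle between the lines spanned by $g$ and $r$. The difference of the orthogonal projectors onto these lines is $\sin\psi\,(p_1p_1^*-p_2p_2^*)$ for some unit vectors $p_1,p_2$. Multiplying by $A$ and taking traces gives $R(g)-R(r)=\sin\psi\,(R(p_1)-R(p_2))$. Finally, $|R(p_1)-R(p_2)|\le1$ and $\sin\psi\le\|g-r\|/\|r\|$.

## 3. ROUNDOFF-ERROR ANALYSIS OF THE GRADIENT STEP

We use the rounding model of [8], which excludes overflow and underflow. From a vector $x$, the gradient step computes

$$r=(I+D_1)\bigl[(A+E_1)x-b\bigr], \tag{3.1}$$

$$c=(1+\epsilon)\,\frac{\bigl((I+D_2)r,\;r\bigr)}{\bigl((I+D_3)(A+E_2)r,\;r\bigr)}, \tag{3.2}$$

$$z=(I+D_5)\bigl[x-(I+D_4)\,c\,r\bigr]. \tag{3.3}$$

Here $|\epsilon|\le\zeta$ and $\|E_i\|\le\zeta C_1\|A\|$. The matrices $D_i$ are diagonal, with $\|D_2\|,\|D_3\|\le\zeta C_2$ and $\|D_i\|\le\zeta$ for all other $i$. The perturbations are otherwise arbitrary and may change from step to step.

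Put

$$\omega=\zeta\kappa,\qquad \gamma=1-\beta+7\omega.$$

Under (1.1) we have $\zeta\le\omega\le\beta/16<1/16$ and $0<\gamma<1$.

**LEMMA 3.1.** *Assume (1.1) and $r\ne0$. Let $v=(I+D_5)x$ and $s=Av-b$. Then $c$ is well defined, and $z=v-d/R(d)$ for a vector $d\ne0$ with*

$$\|d-s\|\le(1-\gamma)\|s\|+(2-\gamma)(C_1+1)\,\zeta\|x\|. \tag{3.4}$$

*Proof.* By (2.1), the denominator in (3.2) equals $(1+\theta)(r,Ar)$, where

$$|\theta|\le\omega(C_1+C_2)+\omega^2C_1C_2<1.$$

So $c$ is well defined. It is nonzero because $\zeta C_2<1$.

Let $G=(I+D_5)(I+D_4)$, so that $z=v-cGr$, and define

$$d=c\,R(Gr)\,Gr.$$

Then $R(d)=R(Gr)$, whence $z=v-d/R(d)$. Substituting (3.1) gives

$$d=K\bigl[s+(E_1-AD_5)x\bigr],\qquad K=c\,R(Gr)\,G(I+D_1).$$

Since $\|E_1-AD_5\|\le(C_1+1)\zeta$, it suffices to show that $\|K-I\|\le1-\gamma$.

The matrix $K$ is diagonal, and each diagonal entry has the form $a/(1+\theta)$, where $a$ is the product of the following factors:

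- $1+\epsilon$ and one entry from each of $I+D_1$, $I+D_4$, $I+D_5$, all four within $\omega$ of $1$;
- $((I+D_2)r,r)/(r,r)$, which is within $\omega C_2$ of $1$;
- $R(Gr)/R(r)$, which by (2.3) is within $\kappa\|G-I\|\le(1+\omega)^2-1$ of $1$.

With $t=\omega(C_2+6)<1$ we therefore have $|a-1|\le e^t-1\le t+t^2$. Consequently

$$\begin{aligned}
|a-1|+2|\theta|&\le\omega(2C_1+3C_2+6)+\omega^2C_2(2C_1+C_2+12)+36\omega^2\\
&\le\omega(2C_1+4C_2+9)=1-\gamma,
\end{aligned}$$

where we used $\omega(2C_1+C_2+12)\le\beta<1$ and $36\omega<3$. It follows that

$$\left|\frac{a}{1+\theta}-1\right|\le\frac{|a-1|+|\theta|}{1-|\theta|}\le\frac{1-\gamma-|\theta|}{1-|\theta|}\le1-\gamma. \qquad\blacksquare$$

## 4. ROUNDOFF-ERROR ANALYSIS OF THE CLASS $\Phi$

An algorithm in $\Phi$ starts from any $x_0$. At step $k$ it computes $r_k$ from $x_k$ by (3.1). If

$$\|r_k\|\le\zeta C_1\|A\|\,\|x_k\|, \tag{4.1}$$

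it stops, and by convention $x_i=x_k$ for all $i>k$. Otherwise it computes $z_k$ by (3.2) and (3.3), lets $y_k$ be the computed value of $x_{k-1}-z_k$, and sets

$$x_{k+1}=(I+D_7)\bigl[z_k-(I+D_6)\,\tilde u_ky_k\bigr]. \tag{4.2}$$

The only requirement on the coefficient is

$$\tilde u_k=(1+\delta_k)u_k,\qquad|\delta_k|\le1,\qquad u_k=\frac{(y_k,A(z_k-\alpha))}{(y_k,Ay_k)}. \tag{4.3}$$

We take $y_0=0$, and $u_k=0$ whenever $y_k=0$. Steepest descent is the member with $\tilde u_k\equiv0$.

**THEOREM 4.1.** *Assume (1.1), and let $\{x_k\}$ be computed by any algorithm in $\Phi$. Put $X=\limsup_k\|x_k\|$ and $C=(2C_1+6)/(1-\beta)$. Then*

$$\limsup_k\|x_k-\alpha\|_A\le\zeta\kappa^{1/2}\,C\,\|A^{1/2}\|\,X, \tag{4.4}$$

$$\liminf_k\|Ax_k-b\|\le\zeta\,C\,\|A\|\,X. \tag{4.5}$$

*In particular, (1.2) holds.*

*Proof.* We may assume that $X<\infty$. Put $\xi=\zeta X/(1-\zeta)$.

If the algorithm stops at $x_k$, then $X=\|x_k\|$, and (3.1) and (4.1) give $\|Ax_k-b\|\le2C_1\xi\le\zeta CX$. Both claims follow by (2.1).

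Suppose now that it never stops. Then Lemma 3.1 applies at every step, with a point $v_k$ such that $\|v_k-x_k\|\le\zeta\|x_k\|$. By that lemma the numbers $m_k=\|z_k-\alpha\|_A$ are bounded. Let $M=\limsup_k m_k$.

*The second line search.* Put $q_{k+1}=z_k-\tilde u_ky_k$. By (4.3),

$$F(q_{k+1})=F(z_k)-(1-|\delta_k|^2)\,|u_k|^2\|y_k\|_A^2\le m_k^2. \tag{4.6}$$

Hence $\|\tilde u_ky_k\|\le\kappa^{1/2}\|z_k-q_{k+1}\|_A\le2\kappa^{1/2}m_k$. By (4.2),

$$x_{k+1}-q_{k+1}=D_7(I+D_7)^{-1}x_{k+1}-D_6\tilde u_ky_k,$$

and so

$$\limsup_k\|x_k-q_k\|\le\eta:=\xi+2\zeta\kappa^{1/2}M. \tag{4.7}$$

*Steps without progress.* Choose a subsequence along which $m_k\to M$. Along it, (4.6) gives

$$\limsup\,\bigl(F(q_k)-F(z_k)\bigr)\le\limsup\,(m_{k-1}^2-m_k^2)\le0.$$

Apply Lemma 2.1 at these indices, with $v=v_k$, $q=q_k$ and the bound (3.4). Then $\Delta\to0$ and $\limsup\|v_k-q_k\|\le\xi+\eta$. In the limit we obtain

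$$M\le\kappa^{1/2}\sigma,\qquad\liminf_k\|Av_k-b\|\le\sigma,\qquad\text{where}\quad\sigma=\frac{(2-\gamma)(C_1+1)\xi+2(\xi+\eta)}{\gamma}.$$

Together with (4.6) and (4.7), this yields

$$\limsup_k\|x_k-\alpha\|_A\le M+\eta\le\kappa^{1/2}(\sigma+\eta),\qquad\liminf_k\|Ax_k-b\|\le\sigma+\xi\le\sigma+\eta.$$

*The constant.* It remains to bound $\sigma+\eta$. From $M\le\kappa^{1/2}\sigma$ we get $\eta\le\xi+2\omega\sigma$, so

$$\gamma(\sigma+\eta)=(2-\gamma)(C_1+1)\xi+2\xi+(2+\gamma)\eta\le(2C_1+6)\xi+6\omega(\sigma+\eta).$$

Since $\gamma-6\omega=1-\beta+\omega\ge(1-\beta)/(1-\zeta)$, we conclude that $\sigma+\eta\le\zeta CX$. This proves (4.4) and (4.5).

Finally, (1.2) follows from (4.4) because $\kappa^{1/2}(2C_1+6)\le\kappa(15C_1+6)$. $\blacksquare$

By (2.1), the bound (4.4) carries over to the spectral norm.

**COROLLARY 4.1.** *Under the hypotheses of Theorem 4.1,*

$$\limsup_k\|x_k-\alpha\|\le\zeta\kappa\,CX,\qquad\limsup_k\|Ax_k-b\|\le\zeta\kappa^{1/2}\,C\,\|A\|\,X.$$

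The corresponding estimates in [8] have $\kappa^{3/2}$ and $\kappa$, respectively.

## 5. FINAL COMMENTS

The gain of $\kappa^{1/2}$ comes from the convexity step in Lemma 2.1. A rounding error in an iterate raises $F$ by at most a multiple of the residual, while the next gradient step lowers $F$ by a multiple of the squared residual. The decrease wins until the residual is at the level of roundoff.

For $C_1>0$ the exponent in (4.4) is the best possible within the model. Choose $x_0\ne0$ and $b$ so that $s=Ax_0-b$ is an eigenvector for the smallest eigenvalue of $A$, with $\|s\|=\zeta C_1\|A\|\,\|x_0\|$. The admissible perturbation $E_1=-sx_0^*/\|x_0\|^2$ gives $r_0=0$. The algorithm then stops with $\|x_0-\alpha\|_A=\zeta\kappa^{1/2}C_1\|A^{1/2}\|\,\|x_0\|$.

Our argument also repairs one step of the original proof. The estimate (4.10) of [8] in effect bounds $\|D_6y_k\|_A$ by $\zeta\|y_k\|_A$, but the ratio of these norms can be as large as $\zeta\kappa^{1/2}$. The larger factor is kept in (4.7).

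Theorem 4.1 concerns limiting accuracy only. It says nothing about the Chebyshev rate conjectured in [8]. A few experiments in [8] ended with residuals of order $\zeta\kappa\|A\|\,\|x_k\|$, and this was read as evidence that the residual bound given there is sharp. Under (1.1), Corollary 4.1 shows that it is not sharp in the limit. A finite run may still end at that level, since $\Phi$ contains steepest descent, whose convergence can require on the order of $\kappa$ steps. We have not repeated those experiments.
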